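# A SHARP $l_1$-ORACLE INEQUALITY IN POLYNOMIAL TIME FOR MIXTURE-OF-EXPERTS REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture-of-experts (MoE) models describe heterogeneous regression data by letting both the mixing weights and the components depend on the covariates. In high dimension, the known $l_1$-oracle inequalities for these models hold for every bounded design. However, they concern the global optimum of a non-convex penalized likelihood, which no efficient algorithm is known to find. We show that, for a fixed number of distinct Gaussian experts with soft-max gates, a single linear program does as well. For every bounded design and every true conditional density with eight moments, it satisfies a Kullback–Leibler oracle inequality with leading constant one and remainder of order $\sqrt{\ln p/n}$. If the experts of the competing models differ by at least $\delta$, in mean or in covariance, the running time is $n^{O(1)}p^{O(\ln(1/\delta))}$. Under the usual hardness hypothesis for noisy sparse parities, the exponent $\ln(1/\delta)$ is optimal, already for two experts. For well-specified models with distinct variances, the program also returns MoE parameters, and one further Lasso step attains the sparse rate under a restricted eigenvalue condition. The proofs rest on a Kraft inequality for the convex envelope of the negative log-likelihood.

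**2020 Mathematics Subject Classification.** 62H30, 62J07, 68Q32, 90C05.

## 1. Introduction

Mixture-of-experts (MoE) models were introduced in [11]. They represent the conditional density of a response $Y\in\mathbb R^q$, given covariates $x\in\mathbb R^p$, as a mixture of $K$ regression models whose weights also depend on $x$. Gaussian experts with soft-max gates are the standard choice. When $p$ is much larger than the sample size $n$, they are usually fitted by $l_1$-penalized maximum likelihood.

For constant weights, this estimator was analyzed in [20] under restricted eigenvalue and Fisher information conditions, and in [5, 15] without such conditions. Nguyen, Nguyen, Chamroukhi and McLachlan [17] extended the latter results to soft-max gates. For a bounded class containing the true density $s_0$, their Lasso estimator satisfies

$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s^{L})\le(1+\kappa^{-1})\inf_\psi\big(\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\psi\|_1\big)+O(\lambda),$$

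where $\kappa\ge148$ and $\lambda$ is of order $\kappa(\ln n)^2\sqrt{\ln p/n}$. They ask whether an inequality with leading constant one is possible.

These results require nothing of the Gram matrix, but they apply to the *global* minimizer of a non-convex criterion. The algorithms used in practice are only known to find stationary points, and the MoE algorithms that have guarantees need special covariate distributions or a good starting point. It has thus remained unknown whether an efficiently computable estimator can satisfy such an inequality.

Our main contribution is to construct one. Let $\Psi_\delta$ be the class of $l_1$-bounded MoE models whose experts differ pairwise by at least $\delta$. Here $\delta>0$ may be arbitrarily small, and distinct covariances suffice, so the regression surfaces may cross and the components may overlap almost entirely. One linear program, of size $n^Cp^{C\ln(1/\delta)}$, yields a conditional density $\hat s$ such that

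$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le\inf_{\psi\in\Psi_\delta}\mathrm{KL}_n(s_0,s_\psi)+O\Big(\sqrt{\frac{\ln p}{n}}\Big).\tag{1.1}$$

This holds for every bounded design, and $s_0$ need not be an MoE. We also give a conditional lower bound showing that the exponent of $p$ must be of order $\ln(1/\delta)$.

The program replaces the negative log-likelihood by a convex envelope in the moments of the mixture parameter. Such a relaxation ordinarily leaves a gap, which disappears only as the number of moments grows. We prove that with a *fixed* number of moments, the relaxed loss is already the negative logarithm of a sub-probability density. Every value that the relaxation reports is therefore achieved by an actual density.

Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 proves them, using lemmas established in Section 6. Section 7 concludes, and Appendix A states the classical results that we use.

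## 2. Notation and framework

### 2.1. Mixtures of Gaussian experts with soft-max gating functions

Fix integers $K,q\ge1$ and $A\ge3$. The letters $c,C$ denote positive constants that depend only on $(K,q,A)$ and may change from line to line. Throughout, $\delta\in(0,1/(2K)]$ is rational, so constant factors can be absorbed into powers of $\delta$. We write $\|\cdot\|$ for the Euclidean norm, and all matrix norms are entrywise.

The design points $x_1,\dots,x_n\in[-1,1]^p$, with $p\ge2$, are fixed. The responses $Y_i$ are independent, with densities $s_0(\cdot|x_i)$. We put

$$\tilde x=(1,x),\qquad \tau=\sqrt{\frac{\ln p}{n}},\qquad M=\frac1n\sum_{i=1}^n\mathbb E(1+\|Y_i\|^4)^2,$$

and assume only that $M<\infty$.

#### 2.1.1. The bounded class

Let $\theta=(w_1,\dots,w_{K-1},\xi_1,\dots,\xi_K)\in\mathbb R^r$, where $\xi_k=(\mu_k,T_k)$, $\mu_k\in\mathbb R^q$, and $T_k$ is a lower triangular $q\times q$ matrix. With $w_K=0$ and $\phi$ the Gaussian density, set

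$$f_\theta(y)=\sum_{k=1}^K g_k\,\phi\big(y;\mu_k,(T_kT_k^\top)^{-1}\big),\qquad g_k=\frac{e^{w_k}}{\sum_l e^{w_l}}.$$

Let $\Theta$ be the box in which the diagonal entries of the $T_k$ range over $[1/A,A]$ and all other coordinates range over $[-A,A]$. Its dimension $r$ depends only on $K$ and $q$.

An MoE model is given by a matrix $\psi\in\mathbb R^{r\times(p+1)}$, through

$$s_\psi(y|x)=f_{\psi\tilde x}(y).$$

The class $\Psi$ is defined by two conditions. Each row of $\psi$ that corresponds to a gate or a mean has $l_1$-norm at most $A$. Each row that corresponds to an entry of some $T_k$ has the form $(t,0,\dots,0)$, with $t$ in the range above. Thus $\psi\tilde x\in\Theta$ for all $x\in[-1,1]^p$.

For large enough $A$, this class contains that of [17], because $\|\gamma\|_1\le2\sup_{x\in[0,1]^p}|\gamma^\top x|$.

#### 2.1.2. Distinct experts

Define

$$\Theta_\delta=\{\theta\in\Theta:\|\xi_k-\xi_l\|\ge\delta\ \text{ for } k\ne l\},\qquad
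\Theta^\uparrow_\delta=\{\theta\in\Theta:[T_{k+1}]_{11}\ge[T_k]_{11}+\delta\ \text{ for } k<K\}.$$

Let $\Psi_\delta$ consist of those $\psi\in\Psi$ with $\psi\tilde x_i\in\Theta_\delta$ for all $i$. Define $\Psi_\delta^\uparrow\subset\Psi_\delta$ likewise from $\Theta_\delta^\uparrow$.

The set $\Psi^\uparrow_\delta$ is a polytope that does not depend on the design. For $q=1$ we have $T_k=1/\sigma_k$, so it describes experts with distinct variances, labeled in order.

### 2.2. Losses and the convexified Lasso estimator

We use the loss $\mathrm{KL}_n(s,t)=n^{-1}\sum_i\mathrm{KL}(s(\cdot|x_i),t(\cdot|x_i))$.

Let $C_0=C_0(K,q,A)$ be the constant supplied by Theorem 3.1, and put

$$D=\lceil C_0\ln(1/\delta)\rceil,\qquad b(y)=e^{C_0D}(1+\|y\|^4).$$

Let $\Phi(\theta)\in\mathbb R^N$ and $\Pi(x)\in[-1,1]^P$ list the monomials of degree at most $D$ in $\theta$ and in $x$, respectively. Then $N\le(r+1)^D$ and $P\le(p+1)^D$.

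Choose a rational grid in $\Theta$, with at most $(Cn/\delta)^r$ points, that comes within $\delta/(4n)$ of every point of $\Theta$. Let $\mathcal G$ be its intersection with $\Theta_{\delta/2}$. Every point of $\Theta_\delta$ is then within $\delta/(4n)$ of $\mathcal G$. For $v\in\mathbb R^N$, define

$$L(v,y)=\min_{\nu}\Big\{-\mathbb E_\nu\ln f_\theta(y)+b(y)\,\|v-\mathbb E_\nu\Phi\|_\infty\Big\},\qquad Z(v)=\int_{\mathbb R^q}e^{-L(v,y)}\,dy,\tag{2.1}$$

where $\nu$ ranges over the distributions of $\theta$ on $\mathcal G$. The function $L(\cdot,y)$ is convex and $b(y)$-Lipschitz.

Let $\mathcal B=\{\Lambda\in\mathbb R^{N\times P}:\|\Lambda\|_1\le NA^D\}$, and let $\hat\Lambda$ minimize

$$\mathcal R_n(\Lambda)=\frac1n\sum_{i=1}^nL(\Lambda\Pi(x_i),Y_i)\tag{2.2}$$

over $\mathcal B$, to within $1/n$. Minimizing jointly over $\Lambda$ and one distribution $\nu_i$ per observation is a linear program. With $\hat v(x)=\hat\Lambda\Pi(x)$, our estimator is

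$$\hat s(y|x)=e^{-L(\hat v(x),y)}+\big(1-Z(\hat v(x))\big)\,\phi(y;0,I_q).\tag{2.3}$$

The *ordered program* differs in two ways. The grid is intersected with $\Theta^\uparrow_{\delta/2}$ instead of $\Theta_{\delta/2}$. Also, the $r$ rows of $\Lambda$ indexed by the monomials of degree one must represent a map $x\mapsto\psi\tilde x$ with $\psi\in\Psi_\delta^\uparrow$. These constraints are linear. We denote the resulting value of $\psi$ by $\hat\psi$.

We say that an estimator runs in time $t$ if, from the binary expansions of the data, it computes in time $t$ the mass that $\hat s(\cdot|x_i)$ gives to a prescribed product of intervals, to within $1/n$. In upper bounds we omit a factor polynomial in $\ln(2+\max_i\|Y_i\|)$.

## 3. An $l_1$-oracle inequality in polynomial time

We first state the inequality that makes (2.3) a density.

**Theorem 3.1** (Kraft inequality for the convex envelope). *There is a constant $C_0=C_0(K,q,A)$ such that, for every $\delta$ and every nonempty finite $\mathcal G\subset\Theta_{\delta/2}$,*

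$$Z(v)\le1\qquad\text{for all }v\in\mathbb R^N.$$

Our main result is the following.

**Theorem 3.2** (Sharp oracle inequality). *The estimator (2.3) runs in time $n^Cp^{C\ln(1/\delta)}$. For every design and every $s_0$,*

$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le\inf_{\psi\in\Psi_\delta}\mathrm{KL}_n(s_0,s_\psi)+\delta^{-C}\sqrt{\frac{M\ln p}{n}}.\tag{3.1}$$

*Against the whole class, with no separation,*

$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le\inf_{\psi\in\Psi}\mathrm{KL}_n(s_0,s_\psi)+\sqrt M\,\big(C\delta+\delta^{-C}\tau\big).\tag{3.2}$$

For the lower bound, recall the *noisy $d$-parity problem*. We receive independent copies of $(\zeta,\ell)\in\{\pm1\}^p\times\{\pm1\}$, where $\zeta$ is uniform. We must distinguish the case $\mathbb E[\ell|\zeta]=0$ from the case $\mathbb E[\ell|\zeta]=\frac12\prod_{j\in S}\zeta_j$, for an unknown set $S$ of size $d$. The best known algorithms take time $p^{\Theta(d)}$ [22]. We use the customary hypothesis (cf. [9]).

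**(H)** There is $c_0>0$ such that, for every large enough fixed $d$, no randomized algorithm solves the noisy $d$-parity problem with probability at least $2/3$ in time $O(p^{c_0d})$.

**Theorem 3.3** (Optimality of the exponent). *Assume (H), and let $K=2$, $q=1$ and $n=p$. There is $c_1>0$ such that the following holds for every small enough $\delta$. No randomized estimator running in time $O(p^{c_1\ln(1/\delta)})$ satisfies*

$$\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le(1+\delta^5)\inf_{\psi\in\Psi_\delta}\mathrm{KL}_n(s_0,s_\psi)+\delta^5\tag{3.3}$$

*for all large $p$, all designs in $\{0,1\}^p$, and all $s_0$ with $M\le120$.*

The density (2.3) is generally not an MoE. For well-specified models, the ordered program returns one.

**Theorem 3.4** (Parameter estimation). *Let $s_0=s_{\psi_0}$ with $\psi_0\in\Psi_\delta^\uparrow$.*

*(a) For every design, the ordered program computes in time $n^Cp^{C\ln(1/\delta)}$ a parameter $\hat\psi\in\Psi^\uparrow_\delta$ with*

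$$\mathbb E\,\mathrm{KL}_n(s_0,s_{\hat\psi})+\mathbb E\,\frac1n\sum_{i=1}^n\|(\hat\psi-\psi_0)\tilde x_i\|^2\le\delta^{-C}\tau .$$

*(b) Split the sample into equal halves $I_1,I_2$, and put $\|u\|_{(j)}^2=\frac2n\sum_{i\in I_j}(u^\top\tilde x_i)^2$. Suppose that, for some $a_0\in(0,1]$, all $u\in\mathbb R^{p+1}$ and $j=1,2$,*

$$a_0\|u\|^2-a_0^{-1}\tau\|u\|_1^2\le\|u\|_{(j)}^2\le a_0^{-1}\|u\|^2+a_0^{-1}\tau\|u\|_1^2.\tag{3.4}$$

*Suppose also that each row of $\psi_0$ has at most $m$ nonzero entries, where $72m\tau\le a_0^2$. Given $m$, $a_0$ and $\eta\in(0,1)$, the ordered program followed by $r$ ordinary Lasso regressions yields $\tilde\psi$ such that, with probability at least $1-\eta$,*

$$\|\tilde\psi-\psi_0\|^2\le\frac{C'}{\eta^2}\,\frac{m\ln p}{n}.$$

*Here $C'$ depends only on $(K,q,A,\delta,a_0)$.*

## 4. Discussion and comparisons

**Oracle inequalities.** Compared with [17], inequality (3.1) is attained in polynomial time, has leading constant one, allows misspecification, and has no factor of $\ln n$. For $n\le p\le e^{cn}$, the rate $\tau$ is minimax over $l_1$-balls already when $K=1$ [18].

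The price is that the competing models must have distinct experts. Theorem 3.3 shows that this price cannot be avoided. Under (H), no polynomial-time estimator has leading constant one and a vanishing remainder on the whole class. Moreover, the constant $1+\kappa^{-1}$ on the whole class costs time $p^{\Omega(\ln\kappa)}$ under misspecification.

The recent oracle inequalities of [8, 10] treat other routing mechanisms under squared loss, with remainders that grow linearly in the number of parameters.

**Algorithms.** The method of [13] assumes Gaussian covariates and gates orthogonal to the experts. The EM guarantees of [7], and those of [24] for sparse mixed regression, are local. The global convergence theorem of [3] concerns population gradient EM, with covariates drawn from well-separated Gaussian clusters. These recovery results assume a correct model. We know of no earlier polynomial-time estimator for soft-max MoE models that attains the rate $\tau$ on arbitrary designs, even when the model is correct.

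Theorem 3.4(b) needs no initialization. It covers, up to a constant, the whole range $m\tau\lesssim1$ in which the sparse rate $m\tau^2$ improves on $\tau$. Condition (3.4) holds whenever both Gram matrices are entrywise within $O(\tau)$ of a well-conditioned matrix.

**Origins of the method.** Lifting to monomials and moments goes back to polynomial optimization [12], and was used for mixtures in [4, 23]. Polynomial approximation is a standard tool of agnostic learning [19]. Used directly, it needs a degree that grows with the accuracy, which here would give an exponent of $p$ that grows with $n$.

The advantage of predicting outside the model under logarithmic loss is known from [6, 16]. Obtaining polynomial identifiability from real algebraic geometry is in the spirit of [1]. Our lower bound adapts the parity reduction of [9], and Theorem 3.4(b) uses Le Cam's one-step device.

The new ingredient is Theorem 3.1. Both the relaxation error and the slack in Jensen's inequality are proportional to the variance of $f_\theta$ under $\nu$. Once the degree makes the first proportionality constant smaller than the second, the relaxation costs nothing at any accuracy.

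**Limitations.** Unlike [17], we treat $K$, $q$ and $A$ as fixed. Our constants are not explicit, and the linear program is not proposed as a practical replacement for EM. The lower bound is conditional and uses a misspecified $s_0$.

## 5. Proof of the oracle inequality

Theorems 3.1, 3.2 and 3.4 follow from two propositions. The first strengthens the Kraft inequality and is the core of the argument. The second bounds the risk of the convex program.

### 5.1. Main propositions used in this proof

**Proposition 5.1.** *The following holds if $C_0$ is large enough. Let $\mathcal G\subset\Theta_{\delta/2}$ be finite and nonempty, and let $v\in\mathbb R^N$. Let $\nu$ minimize $\|v-\mathbb E_\nu\Phi\|_\infty$ over distributions on $\mathcal G$, and let $\Delta$ be the minimum. Put*

$$\bar f=\mathbb E_\nu f_\theta,\qquad V=\mathbb E_\nu\|f_\theta-\bar f\|_{L^2}^2 .$$

*Then*

$$Z(v)\le e^{-\Delta}(1-cV),\qquad\|e^{-L(v,\cdot)}-\bar f\|_{L^1}\le3\,(1-Z(v)).$$

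Theorem 3.1 is immediate from the first inequality.

**Proposition 5.2.** *Let $\mathcal R(\Lambda)=\mathbb E\,\mathcal R_n(\Lambda)$ for deterministic $\Lambda$. For every $\psi\in\Psi_\delta$,*

$$\mathbb E\,\mathcal R(\hat\Lambda)\le-\frac1n\sum_{i=1}^n\mathbb E\ln s_\psi(Y_i|x_i)+\delta^{-C}\sqrt M\,\tau .$$

*The same holds for the ordered program and every $\psi\in\Psi^\uparrow_\delta$.*

### 5.2. Additional notation and lemmas

A permutation $\pi$ of the labels sends $\theta$ to the parameter $\pi\theta$ with experts $\xi_{\pi(k)}$ and logits $w_{\pi(k)}-w_{\pi(K)}$. Thus $f_{\pi\theta}=f_\theta$. If $\theta\in\Theta$, then $\pi\theta$ lies in the box $\Theta^+$ obtained by allowing $|w_k|\le2A$. Put

$$\operatorname{dist}(\theta,\theta')=\min_\pi\|\theta-\pi\theta'\|,\qquad J(\theta)=\int\nabla f_\theta(y)\,\nabla f_\theta(y)^\top dy .$$

Derivatives are in $\theta$ unless indicated otherwise. The norm $\|F\|_{C^2}$ is the largest supremum, over $\Theta^+$, of the absolute value of a derivative of $F$ of order at most two. The following lemmas are proved in Section 6.

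**Lemma 5.3** (Regularity). *There are a product $\Omega\subset\mathbb C^r$ of closed Bernstein ellipses around the sides of $\Theta^+$, and a function $G(y)=Ce^{-c\|y\|^2}$, with the following properties. The map $\theta\mapsto f_\theta(y)$ is holomorphic near $\Omega$, and*

$$\sup_{\theta\in\Omega}|f_\theta(y)|\le G(y),\qquad\|f_\cdot(y)\|_{C^2}\le G(y),\qquad\|\ln f_\cdot(y)\|_{C^2}\le C(1+\|y\|^4).$$

*On $\Theta^+$ we also have $f_\theta(y)\ge ce^{-C\|y\|^2}$ and $\|\nabla_y\ln f_\theta(y)\|\le C(1+\|y\|)$.*

**Lemma 5.4** (Identifiability). *For $\theta\in\Theta$ and $\theta'\in\Theta_{\delta/2}$,*

$$\|f_\theta-f_{\theta'}\|_{L^2}\ge\delta^C\operatorname{dist}(\theta,\theta'),\qquad J(\theta')\succeq\delta^CI_r .$$

**Lemma 5.5** (Moment comparison). *Let $D\ge2\cdot K!$, let $\theta^*\in\Theta_{\delta/2}$, and let $\nu,\nu'$ be distributions on $\Theta$. Put*

$$W=\mathbb E_\nu\operatorname{dist}(\theta,\theta^*)^2,\qquad\rho=\|\mathbb E_{\nu'}\Phi-\mathbb E_\nu\Phi\|_\infty .$$

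*The following bounds hold with constants independent of $D$.*

*(a) For $F\in C^2(\Theta^+)$,*

$$|\mathbb E_{\nu'}F-\mathbb E_\nu F|\le\delta^{-C}\|F\|_{C^2}(W+\rho).$$

*(b) If $F$ is holomorphic near $\Omega$ and real on $\Theta^+$, then*

$$|\mathbb E_{\nu'}F-\mathbb E_\nu F|\le\delta^{-C}\big(e^{-cD}W+e^{CD}\rho\big)\sup_\Omega|F| .$$

### 5.3. Proof of Theorem 3.2

By Theorem 3.1, $\hat s(\cdot|x)$ is a density and $-\ln\hat s(y|x)\le L(\hat v(x),y)$. For $\psi\in\Psi_\delta$ with finite loss, it follows that

$$\mathrm{KL}_n(s_0,\hat s)-\mathrm{KL}_n(s_0,s_\psi)\le\mathcal R(\hat\Lambda)+\frac1n\sum_i\mathbb E\ln s_\psi(Y_i|x_i).$$

Proposition 5.2 now gives (3.1).

For (3.2), take $\psi\in\Psi$ and list its entries $[T_k]_{11}$ in increasing order, as $t_1\le\dots\le t_K$. Replace $t_j$ by $\min\{t_j+j\delta,\ A-(K-j)\delta\}$. The new values lie in $[1/A,A]$, are at least $\delta$ apart, and differ from the old ones by at most $K\delta$. This gives $\psi'\in\Psi_\delta$. By Lemma 5.3, $|\ln s_{\psi'}-\ln s_\psi|\le C\delta(1+\|y\|^4)$, and (3.2) follows from (3.1).

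It remains to bound the running time. After the usual auxiliary variables are added, the program has $O(NP+nN+n|\mathcal G|)$ variables and constraints. This is at most $n^Cp^{C\ln(1/\delta)}$. Rounding $\ln f_\theta(Y_i)$, $b(Y_i)$ and $\Pi(x_i)$ to $C\ln(n/\delta)+C\ln(2+\max_i\|Y_i\|)$ bits changes the objective uniformly by at most $1/(2n)$. The rounded linear program can be solved in time polynomial in its size.

Each value $L(v,y)$ is also given by a linear program. The function $e^{-L(v,\cdot)}$ is a maximum of functions $\exp(\mathbb E_\nu\ln f_\theta(y)-t\,b(y))$ with $t\ge0$. Each of these is bounded by $G$. Each is also $C$-Lipschitz in $y$, by Lemma 5.3 and the inequalities $\|\nabla_yb\|\le4b$ and $tb\,e^{-tb}\le1$. Riemann sums with $(Cn)^C$ nodes therefore give $Z(v)$ and the required masses to within $1/n$. ∎

### 5.4. Proof of Proposition 5.1

In this proof, $c$ and $C$ do not depend on $C_0$. We take $C_0$ large enough that $D\ge2\cdot K!$ and $\delta^{-1}\le e^D$.

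If $\theta$ and $\theta'$ are independent with law $\nu$, then $\mathbb E\|f_\theta-f_{\theta'}\|_{L^2}^2=2V$. Hence some $\theta^*\in\mathcal G$ satisfies $\mathbb E_\nu\|f_\theta-f_{\theta^*}\|^2_{L^2}\le2V$. Lemma 5.4 gives

$$W=\mathbb E_\nu\operatorname{dist}(\theta,\theta^*)^2\le\delta^{-C}V.\tag{5.1}$$

Put $\sigma^2(y)=\operatorname{Var}_\nu f_\theta(y)$, so that $\int\sigma^2=V$. Also put

$$\kappa_0=\frac1{4G(0)},\qquad h(y)=\bar f(y)-\kappa_0\sigma^2(y).$$

Since $\sigma^2\le G(0)\bar f$, we have $h\ge\frac34\bar f$.

Let $\nu'$ be any distribution on $\mathcal G$, and write

$$\rho=\|\mathbb E_{\nu'}\Phi-\mathbb E_\nu\Phi\|_\infty,\qquad a(y)=\exp\big(\mathbb E_{\nu'}\ln f_\theta(y)\big),\qquad t(y)=a(y)e^{-b(y)\rho/3}.$$

The quantity $\|v-\mathbb E_{\nu'}\Phi\|_\infty$ is at least $\Delta$. By the triangle inequality it is then also at least $\rho/2$, and hence at least $(\Delta+\rho)/3$. As $b\ge3$ for large $C_0$,

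$$e^{-L(v,y)}\le e^{-\Delta}\sup_{\nu'}t(y).\tag{5.2}$$

The maximizing $\nu'$ depends on $y$, so we need a pointwise bound that is uniform in $\nu'$. We claim that

$$t(y)\le h(y)+V\varepsilon(y),\qquad\varepsilon(y)=\delta^{-C}G(y)\Big(e^{-cD}+(1+\|y\|^4)\mathbb 1_{\{\|y\|^2>D\}}\Big).\tag{5.3}$$

*Small responses: $\|y\|^2\le D$.* By Jensen's inequality,

$$a\le\big(\mathbb E_{\nu'}\sqrt{f_\theta}\big)^2=\mathbb E_{\nu'}f_\theta-\operatorname{Var}_{\nu'}\sqrt{f_\theta}\le\mathbb E_{\nu'}f_\theta-\kappa_0\operatorname{Var}_{\nu'}f_\theta .$$

The last step holds because $u\mapsto u^2$ is $2\sqrt{G(0)}$-Lipschitz on $[0,\sqrt{G(0)}]$. Apply Lemma 5.5(b) to $f_\theta(y)$ and to $f_\theta(y)^2$, and use (5.1). This gives

$$a(y)\le h(y)+\delta^{-C}G(y)\big(e^{-cD}V+e^{CD}\rho\big).$$

In the present range, Lemma 5.3 gives $h(y)\ge e^{-CD}$. Since $\delta^{-1}\le e^D$, we obtain

$$a(y)\le\big(h(y)+V\varepsilon(y)\big)\big(1+e^{CD}\rho\big).$$

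For large $C_0$, the last factor is at most $e^{b(y)\rho/3}$. This proves (5.3) in this range.

*Large responses: $\|y\|^2>D$.* Apply Lemma 5.5(a) to $\ln f_\theta(y)$, and then Jensen's inequality under $\nu$:

$$\ln a(y)\le\ln\bar f(y)+\delta^{-C}(1+\|y\|^4)(V+\rho).$$

For large $C_0$, the term in $\rho$ is at most $b(y)\rho/3$. Hence $t(y)e^{-u}\le\bar f(y)$, where $u=\delta^{-C}(1+\|y\|^4)V$. Since $t\le G$,

$$t(y)-\bar f(y)\le t(y)(1-e^{-u})\le G(y)\,u .$$

Moreover, by Lemma 5.3, the invariance $f_{\pi\theta^*}=f_{\theta^*}$, and (5.1),

$$\sigma^2(y)\le\mathbb E_\nu\big(f_\theta(y)-f_{\theta^*}(y)\big)^2\le CG(y)^2W\le\delta^{-C}G(y)V .$$

These two bounds prove (5.3) in this range too.

*Integration.* We have $\int\varepsilon\le\delta^{-C}e^{-cD}\le\delta^{cC_0-C}$. For large $C_0$ this is at most $\kappa_0/2$, uniformly in $\delta\le1/2$. Since $\int h=1-\kappa_0V$, inequalities (5.2) and (5.3) give

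$$Z(v)\le e^{-\Delta}(1-\kappa_0V/2).$$

They also give $\int(e^{-L}-\bar f)_+\le\kappa_0V/2\le1-Z(v)$. Consequently,

$$\|e^{-L}-\bar f\|_{L^1}=2\int(e^{-L}-\bar f)_++1-Z(v)\le3(1-Z(v)).\qquad∎$$

### 5.5. Proof of Proposition 5.2

The constant $C_0$ is now fixed, so $N$, $A^D$ and $e^{C_0D}$ are all at most $\delta^{-C}$.

Each coordinate of $\Phi(\psi\tilde x)$ is a product of at most $D$ affine functions of $x$, each with coefficients of $l_1$-norm at most $A$. Therefore $\Phi(\psi\tilde x)=\Lambda_\psi\Pi(x)$ for some $\Lambda_\psi\in\mathcal B$. If $\psi\in\Psi_\delta^\uparrow$, then $\Lambda_\psi$ is also feasible for the ordered program. In both cases,

$$\mathbb E\,\mathcal R(\hat\Lambda)\le\mathcal R(\Lambda_\psi)+\frac1n+\mathbb E\sup_{\mathcal B}(\mathcal R-\mathcal R_n).\tag{5.4}$$

In (2.1), take $\nu$ to be the point mass at an element of $\mathcal G$ within $\delta/(4n)$ of $\psi\tilde x_i$. The map $\Phi$ is $\delta^{-C}$-Lipschitz on $\Theta$, so Lemma 5.3 gives

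$$L(\Lambda_\psi\Pi(x_i),y)\le-\ln s_\psi(y|x_i)+\delta^{-C}(1+\|y\|^4)/n.\tag{5.5}$$

For the last term of (5.4), symmetrize, and apply Lemma A.3 conditionally on the responses. With independent Rademacher signs $\epsilon_{i\alpha}$,

$$\mathbb E\sup_{\mathcal B}(\mathcal R-\mathcal R_n)\le\frac{2\sqrt2\,NA^D}{n}\,\mathbb E\max_{\alpha\le N,\ j\le P}\Big|\sum_i\epsilon_{i\alpha}\,b(Y_i)\,\Pi_j(x_i)\Big| .$$

Given the responses, each of these sums is sub-Gaussian with variance proxy $\sum_ib(Y_i)^2$. The right side is thus at most

$$4NA^De^{C_0D}\sqrt{M\ln(2NP)/n}\le\delta^{-C}\sqrt M\,\tau .$$

Combining this with (5.4) and (5.5) proves the proposition. ∎

### 5.6. Proof of Theorem 3.3

*A soft-max gate correlates with a parity.* Let $d$ be odd, $\chi=\prod_{j\in S}\zeta_j$ and $w=d^{-1}\sum_{j\in S}\zeta_j$. We use the identities

$$\tanh u=\int_0^\infty\frac{\sin(tu)}{\sinh(\pi t/2)}\,dt,\qquad\mathbb E\Big[\chi\sin\Big(t\sum_{j\in S}\zeta_j\Big)\Big]=(-1)^{(d-1)/2}\sin^dt .$$

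After replacing $w$ by $-w$ if necessary, they give

$$\mathbb E[\chi\tanh(w/2)]=2d\int_0^\infty\frac{\sin^dt}{\sinh(\pi d\,t)}\,dt .$$

The integrals over successive intervals of length $\pi$ alternate in sign, and each is at most half of the previous one in absolute value. The total is therefore at least half of the first. Restricting the first to $[\pi/6,\pi/3]$ yields

$$\mathbb E[\chi\tanh(w/2)]\ge\frac{\pi d}{3}\,2^{-d}e^{-\pi^2d/3}\ge e^{-4d}.\tag{5.6}$$

Let $d$ be the largest odd integer with $e^{-4d}\ge4\delta$. For small $\delta$, we have $d\ge\frac15\ln(1/\delta)$.

*The reduction.* Let $z(y)=\frac12\phi(y;\delta,1)+\frac12\phi(y;-\delta,1)$. Given $n=p$ parity samples $(\zeta_i,\ell_i)$, put $x_i=(\zeta_i+\mathbf 1)/2$ and $Y_i=\ell_i|Y_i'|$, where the $Y_i'$ are drawn independently from $z$. For small $\delta$ we have $M\le120$, since $M\to112$ as $\delta\to0$. Run an estimator satisfying (3.3), and compute

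$$\mathcal T=\frac1n\sum_i\Big|\int\operatorname{sgn}(y)\,\hat s(y|x_i)\,dy\Big|\in[0,1]$$

to within $2/n$.

*The null case.* Here $s_0=z$, which is a model in $\Psi_\delta$. By (3.3) and Pinsker's inequality, $\mathbb E\,\mathcal T\le\sqrt2\,\delta^{5/2}$.

*The planted case.* Here $s_0(y|x)=z(y)\big(1+\frac12\chi\operatorname{sgn}y\big)$. The number $k_0=\mathrm{KL}(s_0(\cdot|x),z)$ is at most $1$ and does not depend on $x$.

Consider the model with experts $\mathcal N(\delta,1)$ and $\mathcal N(-\delta,1)$ and with logit $w$. As a function of $\tilde x$, this logit has coefficients of $l_1$-norm $3$, so the model lies in $\Psi_\delta$. Its density is $s_\psi=z(1+u)$, where $u=\tanh(w/2)\tanh(\delta y)$ and $|u|\le\frac12$.

For small $\delta$, we have $\int z\,|\tanh(\delta y)|\,dy\ge\delta/2$ and $\int s_0u^2=\int zu^2\le\delta^2/2$. Using $\ln(1+u)\ge u-u^2$ and (5.6),

$$k_0-\mathbb E\,\mathrm{KL}_n(s_0,s_\psi)\ge\tfrac12\cdot4\delta\cdot\tfrac\delta2-\tfrac{\delta^2}2=\tfrac{\delta^2}2 .$$

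Averaging (3.3) over the design gives $\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le k_0-\delta^2/2+2\delta^5$. On the other hand, at each design point,

$$\int s_0\ln\frac{\hat s}{z}\le\int s_0\Big(\frac{\hat s}z-1\Big)=\frac\chi2\int\operatorname{sgn}(y)\,\hat s .$$

Thus $k_0-\mathrm{KL}_n(s_0,\hat s)\le\mathcal T/2$, and so $\mathbb E\,\mathcal T\ge\delta^2-4\delta^5$.

For small $\delta$, the values of $\mathbb E\,\mathcal T$ in the two cases differ by at least $\delta^2/2$. Averaging $\mathcal T$ over $O(\delta^{-4})$ independent repetitions therefore solves the noisy $d$-parity problem. Including the generation of Gaussian digits on demand, the time is $p^{O(1+c_1\ln(1/\delta))}$, with an absolute constant in the exponent. This contradicts (H) when $c_1$ and $\delta$ are small enough. ∎

### 5.7. Proof of Theorem 3.4

**(a)** The running time is bounded as in Section 5.3. Fix $i$ and write

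$$\theta_0=\psi_0\tilde x_i,\qquad\hat\theta=\hat\psi\tilde x_i,\qquad v=\hat v(x_i),\qquad F=e^{-L(v,\cdot)},\qquad\mathcal E_i=\int f_{\theta_0}\ln(f_{\theta_0}/F).$$

Here $M\le C$, so Proposition 5.2 with $\psi=\psi_0$ gives $\mathbb E\,n^{-1}\sum_i\mathcal E_i\le\delta^{-C}\tau$. The inequality $\ln u\ge2(1-u^{-1/2})$ gives

$$\mathcal E_i\ge\int\big(\sqrt{f_{\theta_0}}-\sqrt F\big)^2+1-Z(v).$$

Take $\nu,\Delta,\bar f,V$ as in Proposition 5.1. By that proposition, each of $V$, $\min(1,\Delta)$ and $\|F-\bar f\|_{L^1}$ is at most $C\mathcal E_i$. The functions $F$, $\bar f$ and $f_{\theta_0}$ are bounded by $G(0)$. Hence

$$\mathbb E_\nu\|f_\theta-f_{\theta_0}\|_{L^2}^2\le V+2\|\bar f-F\|_{L^2}^2+2\|F-f_{\theta_0}\|_{L^2}^2\le C\mathcal E_i .$$

A permutation other than the identity reverses the order of some pair of the entries $[T_k]_{11}$. It therefore satisfies $\|\theta-\pi\theta_0\|\ge\delta/2$ for all $\theta\in\Theta^\uparrow_{\delta/2}$. Since $\Theta$ is bounded, $\|\theta-\theta_0\|\le C\delta^{-1}\operatorname{dist}(\theta,\theta_0)$ for such $\theta$. Lemma 5.4 now gives $\mathbb E_\nu\|\theta-\theta_0\|^2\le\delta^{-C}\mathcal E_i$.

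The vector $\hat\theta\in\Theta$ is the degree-one part of $v$, so $\|\hat\theta-\mathbb E_\nu\theta\|^2\le C\min(1,\Delta)$. We conclude that $\|\hat\theta-\theta_0\|^2\le\delta^{-C}\mathcal E_i$.

Finally, the score has mean zero, so Taylor's formula and Lemma 5.3 give $\mathrm{KL}(f_{\theta_0},f_{\hat\theta})\le C\|\hat\theta-\theta_0\|^2$. Averaging over $i$ proves (a).

**(b)** The constant $C'$ may change from line to line.

*A sparse initial estimate.* Compute $\hat\psi$ from $I_1$. Each row of $\hat\psi-\psi_0$ has $l_1$-norm at most $2A$. By (a), Markov's inequality and (3.4), we have $\|\hat\psi-\psi_0\|^2\le C'\tau/\eta$ with probability at least $1-\eta/2$. We condition on a first half-sample for which this holds.

Keep the $m$ entries of largest magnitude in each row of $\hat\psi$, and set the others to zero. The result $\bar\psi$ lies in $\Psi_\delta^\uparrow$, and $\|\bar\psi-\psi_0\|\le2\|\hat\psi-\psi_0\|$. Put $\bar\theta_i=\bar\psi\tilde x_i$ and $e_i=\bar\theta_i-\psi_0\tilde x_i$. The rows of $\bar\psi-\psi_0$ have at most $2m$ nonzero entries. With (3.4), this gives

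$$\max_i\|e_i\|^2\le C'm\tau/\eta,\qquad\frac2n\sum_{i\in I_2}\|e_i\|^2\le C'\tau/\eta .$$

Hence $\frac2n\sum_{i\in I_2}\|e_i\|^4\le C'm\tau^2/\eta^2$.

*Linearization.* For $i\in I_2$, define

$$U_i=\bar\theta_i+J(\bar\theta_i)^{-1}\Big(\nabla f_{\bar\theta_i}(Y_i)-\int f_{\bar\theta_i}\nabla f_{\bar\theta_i}\Big).$$

These vectors are independent, and they are bounded by $C'$ by Lemmas 5.3 and 5.4. Expanding $f_{\psi_0\tilde x_i}$ around $\bar\theta_i$ gives

$$\|\mathbb EU_i-\psi_0\tilde x_i\|\le C'\|e_i\|^2 .$$

Choose $\lambda=C'\tau/\eta$ with a large enough constant. The mean square of these biases is then at most $m\lambda^2$. By Hoeffding's inequality, with probability at least $1-\eta/2$, every entry of $\frac2n\sum_{i\in I_2}(U_i-\mathbb EU_i)\tilde x_i^\top$ is at most $\lambda/2$ in absolute value.

*The Lasso step.* Let row $k$ of $\tilde\psi$ minimize

$$\frac1n\sum_{i\in I_2}(U_{ik}-\beta^\top\tilde x_i)^2+\lambda\|\beta\|_1,$$

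and let $u$ be its difference from the true row. Comparing the criterion at the two rows gives

$$\tfrac12\|u\|_{(2)}^2\le\sqrt m\,\lambda\|u\|_{(2)}+\tfrac\lambda2\|u\|_1+\lambda\big(2\sqrt m\,\|u\|-\|u\|_1\big).$$

It follows that

$$\tfrac14\|u\|_{(2)}^2+\tfrac\lambda2\|u\|_1\le m\lambda^2+2\lambda\sqrt m\,\|u\| .$$

Suppose that $\|u\|\ge\lambda\sqrt m$. The right side is then at most $3\lambda\sqrt m\|u\|$, so $\|u\|_1\le6\sqrt m\|u\|$. Condition (3.4) and $72m\tau\le a_0^2$ give $\|u\|_{(2)}^2\ge a_0\|u\|^2/2$, and hence $\|u\|\le24\lambda\sqrt m/a_0$. This bound also holds when $\|u\|<\lambda\sqrt m$. Summing its square over the $r$ rows proves (b). ∎

## 6. Proofs of technical lemmas

### 6.1. Proof of Lemma 5.3

On a small enough complex neighborhood of $\Theta^+$, we have $\operatorname{Re}\sum_le^{w_l}\ge1$ and $\operatorname{Re}(T_kT_k^\top)\succeq cI_q$. The $k$th expert density equals

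$$(2\pi)^{-q/2}\Big(\prod_j[T_k]_{jj}\Big)\exp\Big(-\tfrac12(y-\mu_k)^\top T_kT_k^\top(y-\mu_k)\Big).$$

So $f_\theta(y)$ is holomorphic on this neighborhood and is bounded there by $Ce^{-c\|y\|^2}$. Take $\Omega$ inside the neighborhood. Cauchy's estimates give the bound on $\|f_\cdot(y)\|_{C^2}$.

On $\Theta^+$, write $f_\theta(y)=\sum_ke^{a_k(\theta,y)}$. Then $\|a_k(\cdot,y)\|_{C^2}\le C(1+\|y\|^2)$ and $\|\nabla_ya_k\|\le C(1+\|y\|)$. The lower bound on $f_\theta$ follows at once.

Under the weights $e^{a_k}/f_\theta$, the gradient of $\ln f_\theta$, in either variable, is the mean of the gradients of the $a_k$. Its Hessian is the mean of their Hessians plus the covariance of their gradients. This gives the remaining bounds. ∎

### 6.2. Proof of Lemma 5.4

*Linear independence.* Let $\phi_k=e^{Q_k}$ be distinct Gaussian densities, and let $P_k$ be polynomials with $\sum_kP_k\phi_k\equiv0$. Then every $P_k$ is zero. Otherwise, discard the vanishing $P_k$ and restrict to a generic line through the origin. On this line the remaining $P_k$ are nonzero and the differences $Q_k-Q_l$ are nonconstant. One term then dominates all the others at infinity, which is a contradiction.

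Put $\Gamma(\theta)=\prod_{k<l}\|\xi_k-\xi_l\|^2$. Linear independence has two consequences.

First, suppose that $\Gamma(\theta')\ne0$ and $f_\theta=f_{\theta'}$. Each of the $K$ experts of $\theta'$ must then occur in $\theta$, with the same weight. So $\theta=\pi\theta'$ for some $\pi$.

Second, if $\Gamma(\theta)\ne0$, then $J(\theta)$ is nonsingular. Indeed, let $\phi_k$ be the expert densities, and suppose that a directional derivative, denoted by a dot, vanishes:

$$\dot f_\theta=\sum_k\big(\dot g_k+g_k\,\dot\phi_k/\phi_k\big)\phi_k\equiv0 .$$

Each bracket is a polynomial in $y$, and so is zero. Integrating it against $\phi_k$ gives $\dot g_k=0$. Hence $\dot w=0$ and $\dot\phi_k=0$. The latter forces $\dot\mu_k=0$ and $\dot T_kT_k^\top+T_k\dot T_k^\top=0$. Then $T_k^{-1}\dot T_k$ is both lower triangular and skew-symmetric, so $\dot T_k=0$.

*Quantitative bounds.* By Lemma 5.3, the functions $\det J(\theta)$ and $\|f_\theta-f_{\theta'}\|_{L^2}^2$ are real analytic near $\Theta^+$ and $\Theta\times\Theta$, respectively. The two consequences above allow us to apply Lemma A.2, which gives

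$$\det J(\theta)\ge c\,\Gamma(\theta)^C,\qquad\|f_\theta-f_{\theta'}\|_{L^2}^2\ge c\Big(\Gamma(\theta')\prod_\pi\|\theta-\pi\theta'\|^2\Big)^C.\tag{6.1}$$

Let $\theta'\in\Theta_{\delta/2}$. Since $J$ is bounded, the first inequality gives $J(\pi\theta')\succeq\delta^{2C_1}I_r$ for all $\pi$, with a constant $C_1$.

Put $t=\operatorname{dist}(\theta,\theta')$. Taylor expansion at the nearest point $\pi\theta'$ gives

$$\|f_\theta-f_{\theta'}\|_{L^2}\ge\delta^{C_1}t-C_2t^2$$

for a constant $C_2$. This proves the lemma when $t\le\delta^{C_1}/(2C_2)$. For larger $t$, the second inequality in (6.1) gives $\|f_\theta-f_{\theta'}\|_{L^2}\ge\delta^C$. This suffices, because $t\le C$. ∎

### 6.3. Proof of Lemma 5.5

Let $O=\{\pi\theta^*\}_\pi\subset\Theta^+$. Its $K!$ points are at least $\delta/2$ apart. Define the polynomials

$$\omega(\theta)=\prod_{o\in O}\|\theta-o\|^2,\qquad\omega_o(\theta)=\prod_{o'\in O\setminus\{o\}}\|\theta-o'\|^2 .$$

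Apart from a nearest one, every point of $O$ is at distance at least $\delta/4$ from $\theta$. Therefore, on $\Theta^+$,

$$\delta^C\operatorname{dist}(\theta,\theta^*)^2\le\omega(\theta)\le C\operatorname{dist}(\theta,\theta^*)^2.\tag{6.2}$$

The polynomial $\omega$ has degree $2\cdot K!\le D$ and coefficients bounded by $C$. Hence

$$\mathbb E_\nu\omega\le CW,\qquad\mathbb E_{\nu'}\omega\le C(W+\rho).\tag{6.3}$$

**(a)** Let $H_o$ be the first-order Taylor polynomial of $F/\omega_o$ at $o$, and set $H=\sum_o\omega_oH_o$. For $o'\ne o$, the polynomial $\omega_{o'}$ and its gradient vanish at $o$. So $H$ has the same value and gradient as $F$ at every point of $O$.

The degree of $H$ is less than $2\cdot K!$. Since $\omega_o(o)\ge\delta^C$, its coefficients are at most $\delta^{-C}\|F\|_{C^2}$ in absolute value. It follows that

$$|\mathbb E_{\nu'}H-\mathbb E_\nu H|\le\delta^{-C}\|F\|_{C^2}\,\rho .$$

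Taylor's formula at the nearest point of $O$, together with (6.2), gives

$$|F-H|\le\delta^{-C}\|F\|_{C^2}\,\omega\qquad\text{on }\Theta^+ .$$

Integrating this under $\nu$ and under $\nu'$, and using (6.3), proves (a).

**(b)** Let $F_D$ be the polynomial given by Lemma A.1. Its coefficient bound gives

$$|\mathbb E_{\nu'}F_D-\mathbb E_\nu F_D|\le e^{CD}\rho\,\sup_\Omega|F| .$$

Applying (a) to $F-F_D$ and adding the two bounds proves (b). ∎

## 7. Conclusions

For a fixed number of distinct Gaussian experts, the non-convexity of the MoE likelihood does not prevent optimal high-dimensional prediction in polynomial time. A linear program attains the $l_1$ rate with leading constant one, for arbitrary bounded designs and under misspecification. Under (H), its exponent has the optimal order $\ln(1/\delta)$ in the separation between experts.

Two questions remain open. One is to determine how the exponent must depend on $K$ and $q$. The other is whether separation can be dropped, in polynomial time, when the soft-max model is well specified.

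## Appendix A. Technical results

A Bernstein ellipse around $[-1,1]$ is the region enclosed by the image of a circle $|u|=\varrho>1$ under $u\mapsto(u+u^{-1})/2$. Ellipses around other intervals are obtained by an affine map.

**Lemma A.1** (Chebyshev approximation). *Let $F$ be holomorphic near $\Omega$ and real on $\Theta^+$. For every $D\ge1$ there is a real polynomial $F_D$, of total degree at most $D$, such that*

$$\|F-F_D\|_{C^2}\le Ce^{-cD}\sup_\Omega|F|,$$

*and whose coefficients have $l_1$-norm at most $e^{CD}\sup_\Omega|F|$.*

*Proof.* Apply [21, Theorem 8.1] in each variable. For some $\varrho>1$, the tensor Chebyshev coefficient of index $\alpha$ is at most $2^r\varrho^{-|\alpha|}\sup_\Omega|F|$ in absolute value. The corresponding basis polynomial has $C^2$-norm at most $C(1+|\alpha|)^4$, by Markov's inequality for polynomials. Its coefficients have $l_1$-norm at most $C^{|\alpha|}$, by the three-term recurrence. Truncating the expansion at $|\alpha|\le D$ gives $F_D$. ∎

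**Lemma A.2** (Łojasiewicz's inequality; see [2, Theorem 6.4]). *Let $F_1,F_2$ be real analytic near a compact box. Suppose that, within the box, $F_2$ vanishes wherever $F_1$ does. Then there are $a,k>0$ such that $|F_1|\ge a|F_2|^k$ on the box.*

**Lemma A.3** (Vector contraction; see [14]). *Let $h_i:\mathbb R^N\to\mathbb R$ be $b_i$-Lipschitz for the Euclidean norm, and let $\mathcal V\subset(\mathbb R^N)^n$ be bounded. With independent Rademacher signs,*

$$\mathbb E\sup_{v\in\mathcal V}\sum_i\epsilon_ih_i(v_i)\le\sqrt2\,\mathbb E\sup_{v\in\mathcal V}\sum_{i,\alpha}\epsilon_{i\alpha}\,b_i\,v_{i\alpha}.$$
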